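\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bfseries\boldmath #1}\hspace{0.6em}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tu}{\tilde u}

\title{Depth-Independent Stability in Quantitative Photoacoustic Tomography via Oversampled Pixel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how relative errors in pixel measurements of the absorbed energy propagate to the potential in quantitative photoacoustic tomography. Without prior information, a relative data error that is exponentially small in the optical depth can halve the potential. We ask whether a finite-dimensional parametrization removes this instability, and answer the question for potentials that are constant on the cells of a grid and pixels that are small compared with the penetration depth.

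With one pixel per cell, the potential is uniquely determined, but the relative condition number still grows exponentially with the depth. With two pixels per cell in each direction, it is bounded by a constant divided by the optical thickness of a cell, at every depth, and this order is sharp. The estimate holds for arbitrary pairs of admissible potentials, and has a local version in which the illumination is unknown. Under small multiplicative Gaussian noise, the mean square error of weighted least squares on fine oversampled grids approaches that of an estimator that knows the fluence, uniformly in the depth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Potential Reconstruction from Pixel Data.}
In the optical step of quantitative photoacoustic tomography (QPAT) \cite{BU10}, the fluence $u$ solves
\begin{equation}
-\Delta u+\mu u=0\quad\text{in }\Omega=(-R,R)^d,\qquad u=g\quad\text{on }\partial\Omega
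\label{eq:pde}
\end{equation}
with $d\in\{2,3\}$, and the potential $\mu$ is to be found from the absorbed energy $\mu u$. Burman, Larson, Larsson and Vallin \cite{BLLV26} let $\mu$ depend affinely on $N_t$ parameters and observe
\begin{equation}
q(\mu)=Q[\mu u]
\end{equation}
where, in their experiments, $Q$ replaces a function by its means over $N_m$ pixels. Their reconstruction theorem assumes a local Lipschitz stability estimate. Their experiments vary the pixel size, the observed region and the level of a \emph{multiplicative} noise.

For multiplicative noise, the relevant stability constant compares relative errors. Suppose that $0<\mu_{\min}\le\mu\le\mu_{\max}$, and set
\begin{equation}
k=\sqrt{\mu_{\max}},\qquad \kappa=\mu_{\max}/\mu_{\min},\qquad D=kR
\end{equation}
Thus $1/k$ is the penetration depth, $\kappa$ the contrast and $D$ the optical depth of the domain. We divide $\Omega$ into $N_t$ cubic \emph{cells} of side $\ell$, and each cell into $n^d$ cubic \emph{pixels} of side $h=\ell/n$. The \emph{relative condition number} $K$ is the smallest constant such that
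\begin{equation}
\|\log\mu-\log\tmu\|_{L^\infty(\Omega)}\le K\,\|\log q(\mu)-\log q(\tmu)\|_{L^\infty(\Omega)}
\label{eq:K}
\end{equation}
for all cellwise constant $\mu,\tmu$ with values in $[\mu_{\min},\mu_{\max}]$.

\paragraph{Motivation and Earlier Work.}
Under multiplicative noise, a deep pixel is measured as accurately as a shallow one, so one might expect the depth to be harmless. For general potentials this is false. Let $u_0$ be the harmonic extension of $g\ge1$, and for $0<\varepsilon<1$ put
\begin{equation}
u_\varepsilon=(1-\varepsilon)u+\varepsilon u_0,\qquad \mu_\varepsilon=(1-\varepsilon)\mu u/u_\varepsilon
\label{eq:example}
\end{equation}
This pair solves \eqref{eq:pde} and has absorbed energy $(1-\varepsilon)\mu u$. For $\mu\equiv\mu_{\max}$, the choice $\varepsilon=u(0)=O(e^{-D})$ reduces the potential at the center by at least one half. Our question is whether a finite-dimensional parametrization removes this dependence on $D$, and how many pixels are needed if it does.

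The closest stability result for finitely many measurements is that of Alberti and Santacesaria \cite{AS22}, to which \cite{BLLV26} refers. It transfers Lipschitz stability from full data to projected data once the projection error of the linearized forward map is small compared with the reciprocal of the full-data constant. It does not by itself give a fixed number of pixels per unknown, or the dependence on $D$. For a Robin transmission problem, Harrach \cite{Har21} obtains uniqueness and stability with as many suitably chosen measurements as unknowns. The photoacoustic estimates in \cite{RT19,TX21}, which concern two unknown coefficients, deteriorate with the distance from the illumination, and the recent method in \cite{BKT26} is designed for a shallow subregion.

The usefulness of piecewise constant coefficients is well known. Naetar and Scherzer \cite{NS14} recover them from continuous data without knowing the illumination, using jumps and the identity $\mu=\Delta(\mu u)/(\mu u)$ within a piece. The idea of separating $\log(\mu u)$ into a rough part $\log\mu$ and a smooth part $\log u$ appears in \cite{RRN09,AA17}, and our proofs start from it as well. With $n=2$, however, a cell contains too few pixels to form a discrete Laplacian, and with $n=1$ it contains no difference quotient at all. To our knowledge, the behavior of $K$ has not been determined in either case.

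\paragraph{Contributions and Significance.}
Assume that $kh$ is below a threshold that depends only on $d$ and $\kappa$. We prove the following.
\begin{itemize}
\item For $n=1$ the data determine the potential, in fact for every pixel size, but
\[
c\,e^{(1-C\sqrt{kh})D}\le K\le C\,D^{d+2}e^{(1+4kh)D}
\]
(Theorems~\ref{thm:unique} and~\ref{thm:square}). The parametrization alone therefore leaves the instability in \eqref{eq:example} essentially intact.
\item For every $n\ge2$ the dependence on the depth disappears (Theorem~\ref{thm:main}):
\[
\frac{c}{k\ell+e^{-D/2}}\le K\le\frac{C}{k\ell}
\]
On fine grids, the upper bound already holds with $N_m=(1+O((k\ell)^d))N_t$ pixels (Corollary~\ref{cor:sparse}).
\item The upper bound has a local version for partial coverage, unknown illumination and model error (Theorem~\ref{thm:local}). A depth-independent bound also holds for arbitrary dictionaries that vary slowly on the scale $1/k$ (Theorem~\ref{thm:dictionary}).
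\item For $n\ge2$ and small multiplicative Gaussian noise, the weighted least-squares estimator of \cite{BLLV26} has, up to a factor tending to one as $k\ell\to0$, the mean square error that one would obtain if $u$ were known. The convergence is uniform in $D$ (Theorem~\ref{thm:noise}).
\end{itemize}
Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\kappa$, and $A\lesssim B$ means $A\le CB$. The symbol $c_0$ denotes a sufficiently small constant of this kind.

\paragraph{Paper Outline.}
Section~\ref{sec:log} reduces the comparison of two potentials to a linear system. Section~\ref{sec:square} treats one pixel per cell, and Section~\ref{sec:over} treats oversampled cells. Random noise is analyzed in Section~\ref{sec:noise}, and Section~\ref{sec:conclusions} concludes.

\section{The Problem in Logarithmic Variables}
\label{sec:log}

Let $\mcA$ be the set of measurable potentials with values in $[\mu_{\min},\mu_{\max}]$, let $V_\ell$ be the space of cellwise constant functions, and put $\mcA_\ell=\mcA\cap V_\ell$. This is the affine family
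\[
\mu=\mu_{\min}+(\mu_{\max}-\mu_{\min})\sum_{i=1}^{N_t}t_i\mathbf 1_{T_i},\qquad t\in[0,1]^{N_t}
\]
where the $T_i$ are the cells. We abbreviate the $L^p(\Omega)$ norm by $\|\cdot\|_p$.

\begin{ass}[Standing Assumptions]
We assume:
\begin{itemize}
\item \textbf{Depth and Contrast.} $D\ge1$ and $\kappa>1$.
\item \textbf{Illumination.} $g\in C^2(\overline\Omega)$, with $1\le g\le2$, $|\nabla g|\le k$ and $|\Delta g|\le k^2$.
\end{itemize}
\end{ass}

The illumination $g=1+x_1^2x_2^2/16$ of \cite{BLLV26} is of this type. After the change of variables $x\mapsto kx$ we have
\begin{equation}
k=1,\qquad R=D,\qquad \kappa^{-1}\le\mu\le1
\label{eq:scaled}
\end{equation}
Theorems and corollaries are stated in the original units. \emph{All lemmas, propositions and proofs use \eqref{eq:scaled}.}

We use the weak maximum principle and Harnack's inequality for operators with bounded coefficients \cite[Theorems 8.1 and 8.20]{GT01}, and the interior estimate
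\begin{equation}
\|\nabla w\|_{L^\infty(B_\tau)}+\tau^{1/2}[\nabla w]_{C^{1/2}(B_\tau)}
\lesssim \tau^{-1}\|w\|_{L^\infty(B_{2\tau})}+\tau\|\Delta w\|_{L^\infty(B_{2\tau})}
\label{eq:interior}
\end{equation}
for concentric balls, which follows from \cite[Theorem 9.11]{GT01}, Morrey's inequality and scaling. If $w\in H_0^1(\Omega)$ and $\Delta w\in L^\infty(\Omega)$, then repeated odd reflection across the faces extends $w$ to a periodic function on $\IR^d$, and this extension commutes with $\Delta$. Hence $w\in C^1(\overline\Omega)\cap H^2(\Omega)$ and, for every $\tau>0$,
\begin{equation}
\|\nabla w\|_\infty\lesssim\tau^{-1}\|w\|_\infty+\tau\|\Delta w\|_\infty,\qquad \|\nabla^2w\|_2=\|\Delta w\|_2
\label{eq:global}
\end{equation}

\begin{lem}[Bounds on the Fluence]
\label{lem:fluence}
Let $\mu\in\mcA$ and $\gamma=(\operatorname{ess\,inf}\mu)^{1/2}$. Then
\begin{equation}
e^{-D}\le u\le2,\qquad u(0)\le4d\,e^{-\gamma D},\qquad \|\nabla\log u\|_\infty\lesssim1
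\end{equation}
Moreover, $|\nabla\log v(x)|\lesssim1$ for every positive solution of $\Delta v=\mu v$ in a ball $B_1(x)\subset\Omega$.
\end{lem}

\begin{proof}
The first two assertions follow by comparison with the subsolution $e^{x_1-D}$, the subsolution $e^{-x_1-D}$, and the supersolutions $2$ and $2\sum_j\cosh(\gamma x_j)/\cosh(\gamma D)$.

If $v$ is a positive solution in $B_\tau(x)$ with $\tau\le1$, Harnack's inequality and \eqref{eq:interior} give $|\nabla v(x)|\lesssim\tau^{-1}v(x)$. This proves the last assertion. Applying \eqref{eq:global} to $u-g$ gives $\|\nabla u\|_\infty\lesssim1$. Thus $u\ge1/2$ and $|\nabla\log u|\lesssim1$ within a fixed distance $c\le1$ of $\partial\Omega$. At the remaining points we use the interior bound with $\tau=c$.
\end{proof}

For $\mu,\tmu\in\mcA$ with fluences $u,\tu$, define
\begin{equation}
a=\log\frac{\mu}{\tmu},\qquad \psi=\log\frac{u}{\tu},\qquad r=\log\frac{Q[\mu u]}{Q[\tmu\tu]}
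\label{eq:variables}
\end{equation}
Note that $\psi=0$ on $\partial\Omega$. We let $\eta$ be an upper bound for the oscillation of $\log\mu$ and of $\log\tmu$ on each cell, so that $\eta=0$ for potentials in $\mcA_\ell$.

\begin{lem}[Exact Linear System]
\label{lem:system}
The functions in \eqref{eq:variables} satisfy
\begin{equation}
L\psi:=\Delta\psi+b\cdot\nabla\psi=ma,\qquad r=M(a+\psi)
\label{eq:system}
\end{equation}
where $Mv=Q[\omega v]$ is a weighted pixel average and
\begin{equation}
|b|\lesssim1,\qquad \kappa^{-1}\le m\le1,\qquad \omega>0,\qquad Q\omega=1,\qquad |\log\omega|\lesssim h+\eta
\label{eq:coefficients}
\end{equation}
\end{lem}

\begin{proof}
Subtracting the identities $\Delta\log u+|\nabla\log u|^2=\mu$ for the two potentials gives the first equation, with $b=\nabla\log(u\tu)$ and $m=\int_0^1\mu^\theta\tmu^{1-\theta}\,d\theta$. Next let $H_\theta=(\mu u)^\theta(\tmu\tu)^{1-\theta}$. Then $\partial_\theta\log QH_\theta=Q[H_\theta(a+\psi)]/QH_\theta$, and integration over $[0,1]$ gives the second equation, with $\omega=\int_0^1H_\theta/QH_\theta\,d\theta$. By Lemma~\ref{lem:fluence}, $b$ is bounded and $\log H_\theta$ oscillates by at most $Ch+\eta$ on each pixel.
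\end{proof}

We also need the derivative of the data. For $\mu\in\mcA_\ell$ and $a\in V_\ell$, let $r=Aa$ and $\psi$ be the derivatives of $\log q$ and $\log u$ along the curve $\mu e^{\varepsilon a}$ at $\varepsilon=0$. Then $u\psi=-G(\mu ua)$, where $G$ is the Dirichlet inverse of $-\Delta+\mu$. The triple $(a,\psi,r)$ again satisfies \eqref{eq:system}--\eqref{eq:coefficients}, now with $\eta=0$ and
\begin{equation}
b=2\nabla\log u,\qquad m=\mu,\qquad \omega=u/Qu
\end{equation}
In this case the product rule gives
\begin{equation}
(L+\mu)v=u^{-1}\Delta(uv)
\label{eq:conjugation}
\end{equation}

\begin{lem}[A Priori Bounds]
\label{lem:apriori}
Let $(a,\psi,r)$ satisfy \eqref{eq:system}--\eqref{eq:coefficients}, with $\psi\in C^1(\overline\Omega)$ vanishing on $\partial\Omega$. Then
\begin{equation}
\|\nabla\psi\|_\infty\lesssim\|\psi\|_\infty+\|a\|_\infty
\label{eq:apriori1}
\end{equation}
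If $h\le c_0$, then also
\begin{equation}
\|\psi\|_\infty+\|\nabla\psi\|_\infty\lesssim\|a\|_\infty+\|r\|_\infty
\label{eq:apriori2}
\end{equation}
\end{lem}

\begin{proof}
Since $|\Delta\psi|\lesssim|\nabla\psi|+|a|$, estimate \eqref{eq:apriori1} follows from \eqref{eq:global} with a small fixed $\tau$. Furthermore $M\psi=r-Ma$ and $|\psi-M\psi|\le\sqrt d\,h\|\nabla\psi\|_\infty$. Hence $\|\psi\|_\infty\le\|r\|_\infty+\|a\|_\infty+Ch(\|\psi\|_\infty+\|a\|_\infty)$, which gives \eqref{eq:apriori2}.
\end{proof}

\section{One Pixel per Cell}
\label{sec:square}

\subsection{Global Uniqueness}

Uniqueness requires no condition on the resolution. The proof is a weighted version of the $L^1$ argument familiar from semilinear equations \cite{BS73}. It survives the projection because pixel averaging preserves the $L^1$ norm of a function that has one sign on each pixel.

\begin{thm}[Uniqueness at Every Resolution]
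\label{thm:unique}
Let $h$ be arbitrary, and let $\mu,\tmu\in\mcA$ be such that $\mu-\tmu$ does not change sign within any pixel. With $C_*=2e^2D^2e^{4khD}$,
\begin{align}
k^2\|u-\tu\|_1&\le C_*\|q(\mu)-q(\tmu)\|_1
\label{eq:L1u}\\
\|(\mu-\tmu)u\|_1&\le(1+C_*)\|q(\mu)-q(\tmu)\|_1
\label{eq:L1mu}
\end{align}
In particular, $q$ is injective on $\mcA_\ell$ for every $n\ge1$.
\end{thm}

\begin{proof}
\step{1. A Pixelwise Inequality.}
Put $f=(\mu-\tmu)u$ and $F=\mu u-\tmu\tu=f+\tmu(u-\tu)$. Let $w\in H_0^1(\Omega)$ solve $-\Delta w+\tmu w=|f|$. Since $(-\Delta+\tmu)(u-\tu)=-f$, the maximum principle gives $|u-\tu|\le w$. On each pixel $P$ the function $f$ has one sign, so
\begin{equation}
\int_P|f|=\Bigl|\int_Pf\Bigr|\le\Bigl|\int_PF\Bigr|+\int_P\tmu w,
\qquad\text{that is,}\qquad
\int_P(-\Delta w)\le\Bigl|\int_PF\Bigr|
\label{eq:pixelwise}
\end{equation}

\step{2. A Superharmonic Weight.}
Let $\delta=2h+1/D$ and $y=e^{\delta D}-e^{\delta x_1}\ge0$. Let $y^*$ equal $\sup_Py$ on each pixel $P$, so that $0\le y^*-y\le\delta he^{\delta x_1}$. The outward normal derivative of $w$ is nonpositive, and $\Delta w\le w$. Green's formula and \eqref{eq:pixelwise} therefore give
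\begin{align*}
\delta^2\int_\Omega we^{\delta x_1}=\int_\Omega w(-\Delta y)
&\le\int_\Omega(-\Delta w)y^*+\int_\Omega(\Delta w)(y^*-y)\\
&\le e^{\delta D}\|QF\|_1+\delta h\int_\Omega we^{\delta x_1}
\end{align*}
As $\delta h\le\delta^2/2$, we obtain $\|w\|_1\le2\delta^{-2}e^{2\delta D}\|QF\|_1\le C_*\|QF\|_1$. This proves \eqref{eq:L1u}, and summing \eqref{eq:pixelwise} over the pixels proves \eqref{eq:L1mu}.
\end{proof}

\begin{rem}[The Stability Hypothesis of \cite{BLLV26}]
The sign condition holds throughout any family $\mu_0+\sum_it_i\mu_i$ in $\mcA$ for which the $\mu_i$, $i\ge1$, are nonnegative and at most one of them is nonzero on each pixel. The background $\mu_0$ is arbitrary. For such families, \eqref{eq:L1mu} and the equivalence of norms in finite dimensions prove the estimate assumed in \cite[Section 4.4]{BLLV26}, on the whole parameter cube.
\end{rem}

\subsection{Exponential Growth of the Condition Number}

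The potentials in \eqref{eq:example} are not cellwise constant, and projecting them onto $V_\ell$ introduces errors much larger than $e^{-D}$. We instead construct the unstable direction within $V_\ell$ and estimate it by comparison.

\begin{lem}[An Unstable Direction]
\label{lem:unstable}
Let $n=1$, $h\le c_0$, $\mu\in\mcA_\ell$ and $\gamma=(\min\mu)^{1/2}$. There is $a\in V_\ell$ with
\begin{equation}
Aa=1,\qquad a\ge1,\qquad \|a\|_\infty\ge\frac1{8d}\,e^{(\gamma-\delta)D}
\end{equation}
where $\delta=C\sqrt h\le1/2$.
\end{lem}

\begin{proof}
\step{1. Existence and Positivity.}
The operator $(I-A)v=Q[G(\mu uv)]/Qu$ maps $V_\ell$ to itself and preserves positivity. The function $1-G\mu$ is the fluence for the illumination $1$, so $G\mu\le1-e^{-D}$ by Lemma~\ref{lem:fluence}. By the symmetry of $G$,
\[
\int_\Omega\mu u\,|(I-A)v|\le\int_\Omega\mu\,G(\mu u|v|)=\int_\Omega\mu u|v|\,G\mu\le(1-e^{-D})\int_\Omega\mu u|v|
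\]
Thus $a=\sum_{j\ge0}(I-A)^j1$ converges and satisfies $Aa=1$ and $a\ge1$. The corresponding $\psi$ is nonpositive. The function $\phi=1-\psi\ge1$ satisfies $M\phi=a$, and hence
\[
-L\phi=\mu M\phi\quad\text{in }\Omega,\qquad \phi=1\quad\text{on }\partial\Omega
\]

\step{2. A Subsolution.}
For $0<\delta\le1$ let $Z=e^{\delta(x_1-D)}/u$. Since $|\nabla\log Z|\lesssim1$ uniformly in $\delta$, we have $MZ\ge(1-C_1h)Z$. Choose $\delta=\sqrt{C_1h}\le1/2$. By \eqref{eq:conjugation} and $\mu\le1$,
\[
-LZ=(\mu-\delta^2)Z\le\mu(1-\delta^2)Z\le\mu MZ
\]
and $Z\le1$ on $\partial\Omega$.

\step{3. Comparison.}
Suppose that $\theta=\max_{\overline\Omega}Z/\phi$ exceeds one. Then $\zeta=\theta\phi-Z$ has minimum zero, satisfies $-L\zeta\ge\mu M\zeta\ge0$, and is at least $\theta-1>0$ on $\partial\Omega$. This contradicts the maximum principle. Therefore $\phi\ge Z$ and $a=M\phi\ge MZ\ge Z/2$. Finally, $Z(0)\ge e^{(\gamma-\delta)D}/(4d)$ by Lemma~\ref{lem:fluence}.
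\end{proof}

\begin{thm}[Condition Number: One Pixel per Cell]
\label{thm:square}
If $n=1$ and $kh\le c_0$, then
\begin{equation}
e^{(1-C\sqrt{kh})D}\lesssim K\lesssim D^{d+2}e^{(1+4kh)D}
\end{equation}
The upper bound holds for all $n$ and $h$.
\end{thm}

\begin{proof}
\step{1. Lower Bound.}
Take $\mu\equiv1$. For $a\in V_\ell$ with $a\ge0$, the potentials $e^{-\varepsilon a}$ belong to $\mcA_\ell$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ in \eqref{eq:K} gives
\begin{equation}
\|a\|_\infty\le K\|Aa\|_\infty
\label{eq:Klinear}
\end{equation}
Now apply Lemma~\ref{lem:unstable} with $\gamma=1$.

\step{2. Upper Bound.}
Let $\mu,\tmu\in\mcA_\ell$. Then $a=r-M\psi$, so $\|a\|_\infty\le\|r\|_\infty+\|\psi\|_\infty$, and we may assume that $\|\psi\|_\infty>\|r\|_\infty$. By \eqref{eq:apriori1}, $\|\nabla\psi\|_\infty\lesssim\|\psi\|_\infty$. Hence $|\psi|\ge\|\psi\|_\infty/2$ on a ball in $\Omega$ of radius $c$, and
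\[
\|\psi\|_\infty\lesssim\|\psi\|_1\le e^D\|u-\tu\|_1
\]
Since the data are bounded by $2$, we have $\|q(\mu)-q(\tmu)\|_1\le2(2D)^d\|r\|_\infty$. The claim follows from \eqref{eq:L1u}.
\end{proof}

\section{Oversampled Cells}
\label{sec:over}

\subsection{An Interior Estimate}

Since $a$ is constant on a cell, differences of $r$ within the cell measure $\nabla\psi$. The equation $L\psi=ma$, tested against a bump function, then controls a local average of $a$. Finally, $r=a+M\psi$ bounds the deviation of $a$ from that average. Each step is local, so no error accumulates between the boundary and the point of interest.

In this subsection the pixels may be cubes of different sizes, each contained in a cell. Lemma~\ref{lem:system} remains valid, with $h$ the largest side. A \emph{probe of side $s$} is a cube of side $s$, contained in one cell, that consists of $\nu^d$ equal pixels for some $\nu\ge2$.

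\begin{lem}[Gradient Recovery on a Probe]
\label{lem:probe}
There is $c>0$ such that, if $h+\eta\le c$, then every probe $S$ of side $s$ and every affine function $p$ satisfy
\begin{equation}
s|\nabla p|\lesssim\eta+\frac1{|S|}\int_S\bigl(|r|+|\psi-p|\bigr)
\end{equation}
\end{lem}

\begin{proof}
Let $a_S$ be the mean of $a$ on $S$, so that $|a-a_S|\le2\eta$ there. On a pixel $P\subset S$ with center $x_P$,
\[
|Mp-p(x_P)|=\bigl|Q[(\omega-1)(p-p(x_P))]\bigr|\lesssim(h+\eta)s|\nabla p|
\]
Since $r=Ma+Mp+M(\psi-p)$ and $\omega\lesssim1$, it follows that on $P$
\begin{equation}
|a_S+p(x_P)|\le|r|+2\eta+CQ|\psi-p|+C(h+\eta)s|\nabla p|
\label{eq:probe}
\end{equation}
Choose $j$ with $|\partial_jp|\ge|\nabla p|/\sqrt d$. Let $P'$ be the mirror image of $P$ in the midplane of $S$ orthogonal to the $j$th axis, and let $d_P$ be the distance from $x_P$ to this plane. Then
\[
|a_S+p(x_P)|+|a_S+p(x_{P'})|\ge2d_P|\partial_jp|
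\]
The mean of $d_P$ over the pixels is $s/4$ for even $\nu$ and $(1-\nu^{-2})s/4$ for odd $\nu$, so it is at least $2s/9$. We average \eqref{eq:probe} over $P$ and absorb the last term.
\end{proof}

\begin{prop}[Interior Estimate]
\label{prop:interior}
There is $\sigma_0\in(0,1/4]$, depending only on $d$ and $\kappa$, with the following property. Let $B=B_{R_0}(x_0)$ with $R_0\ge2$. Suppose that \eqref{eq:system}--\eqref{eq:coefficients} hold on the union of the pixels that meet $B$, and that $a$ oscillates there by at most $2\eta$ within each cell, with $\eta\le\sigma_0$. Let $0<s\le\sigma\le\sigma_0$ and $h\le\sigma$, and suppose that every point of $B$ is within distance $\sigma$ of a probe of side $s$. Then
\begin{equation}
\|a\|_{L^\infty(B_{1/2}(x_0))}\lesssim\frac{\|r\|_{L^\infty(B)}+\eta}{s}+e^{-cR_0/\sigma}\|\nabla\psi\|_{L^\infty(B)}
\label{eq:prop}
\end{equation}
\end{prop}

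\begin{proof}
Put $\varepsilon=\|r\|_{L^\infty(B)}+\eta$.

\step{1. The Gradient Controls the Potential.}
Let $2\sigma\le\lambda\le1$ and $B_{2\lambda}(x)\subset B$, and write $E=\|\nabla\psi\|_{L^\infty(B_{2\lambda}(x))}$. We claim that
\begin{equation}
\|a\|_{L^\infty(B_\lambda(x))}\lesssim\varepsilon+\lambda^{-1}E
\label{eq:a-by-grad}
\end{equation}
Every pixel that meets $B_\lambda(x)$ lies in $B_{2\lambda}(x)$. The second equation in \eqref{eq:system} therefore gives
\begin{equation}
|a+\psi(x)|\le2\varepsilon+2\lambda E\quad\text{on }B_\lambda(x)
\label{eq:a-near-constant}
\end{equation}
where $\psi(x)$ is the value at the center. Choose a smooth $\chi\ge0$, supported in $B_\lambda(x)$, with $\int\chi=1$ and $\int|\nabla\chi|\lesssim\lambda^{-1}$. The first equation in \eqref{eq:system} gives
\[
\Bigl|\int\chi ma\Bigr|=\Bigl|\int(\chi b-\nabla\chi)\cdot\nabla\psi\Bigr|\lesssim\lambda^{-1}E
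\]
Since $\kappa^{-1}\le\int\chi m\le1$, this and \eqref{eq:a-near-constant} imply $|\psi(x)|\lesssim\varepsilon+\lambda^{-1}E$. A second use of \eqref{eq:a-near-constant} proves \eqref{eq:a-by-grad}.

\step{2. The Data Control the Gradient.}
Write $E(\tau)=\|\nabla\psi\|_{L^\infty(B_\tau(x_0))}$. Let $\lambda=\Lambda\sigma\le1$, with $\Lambda\ge8$ to be fixed. Let $x\in B_\tau(x_0)$, where $\tau+2\lambda\le R_0$. By \eqref{eq:system} and \eqref{eq:a-by-grad}, $|\Delta\psi|\lesssim\varepsilon+\lambda^{-1}E(\tau+2\lambda)$ on $B_\lambda(x)$. Applying \eqref{eq:interior} to $\psi-\psi(x)$ yields
\[
Y:=[\nabla\psi]_{C^{1/2}(B_{\lambda/2}(x))}\lesssim\lambda^{-1/2}\bigl(\varepsilon+E(\tau+2\lambda)\bigr)
\]
There is a probe $S\subset B_{3\sigma}(x)\subset B_{\lambda/2}(x)$ of side $s$. Let $p$ be the first-order Taylor polynomial of $\psi$ at a point of $S$. Then $|\psi-p|\lesssim s^{3/2}Y$ on $S$ and $|\nabla\psi(x)-\nabla p|\lesssim\sigma^{1/2}Y$. Lemma~\ref{lem:probe} gives $|\nabla\psi(x)|\lesssim\varepsilon/s+\sigma^{1/2}Y$, and thus
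\begin{equation}
E(\tau)\le C\varepsilon/s+C\Lambda^{-1/2}E(\tau+2\lambda)
\label{eq:recursion}
\end{equation}
with $C$ independent of $\Lambda$. Fix $\Lambda$ so that $C\Lambda^{-1/2}\le1/2$. Then fix $\sigma_0\le1/\Lambda$ so small that Lemma~\ref{lem:probe} applies.

\step{3. Iteration.}
Starting from $\tau=R_0/2$, we apply \eqref{eq:recursion} $\lfloor R_0/(4\lambda)\rfloor$ times and obtain
\[
E(R_0/2)\lesssim\varepsilon/s+e^{-cR_0/\sigma}E(R_0)
\]
Estimate \eqref{eq:a-by-grad}, now with $x=x_0$ and $\lambda=1/2$, proves \eqref{eq:prop}.
\end{proof}

\subsection{Depth-Independent Stability}

For optically thick cells, a barrier argument improves on Proposition~\ref{prop:interior}. It does not use the cell structure, so we state it for general potentials. The pixels again form a uniform grid.

\begin{thm}[Slowly Varying Dictionaries]
\label{thm:dictionary}
There is $C_0\ge1$ with the following property. Let $kh\le c_0$ and $\mu,\tmu\in\mcA$. Suppose that on some ball in $\Omega$ of radius $\lambda\ge C_0/k$, the difference $\mu-\tmu$ has one sign and $|\mu-\tmu|\ge\frac12\|\mu-\tmu\|_\infty$. Then
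\begin{equation}
\|\log\mu-\log\tmu\|_\infty\lesssim\frac1{k\lambda}\,\|\log q(\mu)-\log q(\tmu)\|_\infty
\end{equation}
\end{thm}

\begin{rem}[Examples]
For $\mu=\mu_0+\sum_it_i\mu_i$, the hypothesis concerns only the span of the $\mu_i$ with $i\ge1$. By compactness, every finite family in $C(\overline\Omega)$, such as the Gaussians of \cite{BLLV26}, has a radius $\lambda>0$ that works for its whole span. The theorem applies once $k\lambda\ge C_0$, whatever the number of parameters.
\end{rem}

\begin{proof}
By symmetry we may assume that $L\psi=\mu-\tmu\ge\beta$ on $B_\lambda(y)$, where $\beta=\frac12\|\mu-\tmu\|_\infty\ge\|a\|_\infty/(2\kappa)$. Since $\lambda\ge1$, we have $L|x-y|^2\le C_1\lambda$ on this ball. Hence $\psi-\beta|x-y|^2/(C_1\lambda)$ is a subsolution for $L$. Comparing its value at $y$ with its maximum on the sphere gives $\beta\lambda\le2C_1\|\psi\|_\infty$. By \eqref{eq:apriori2},
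\[
\lambda\|a\|_\infty\lesssim\|a\|_\infty+\|r\|_\infty
\]
and the first term on the right is absorbed if $C_0$ is large.
\end{proof}

We can now prove the main result.

\begin{thm}[Condition Number: Oversampled Cells]
\label{thm:main}
If $n\ge2$ and $kh\le c_0$, then
\begin{equation}
\frac1{k\ell+e^{-D/2}}\lesssim K\lesssim\frac1{k\ell}
\label{eq:main}
\end{equation}
Moreover, if $\mu,\tmu\in\mcA$ and their logarithms oscillate by at most $\eta$ on each cell, then
\begin{equation}
\|\log\mu-\log\tmu\|_\infty\lesssim\frac{\|\log q(\mu)-\log q(\tmu)\|_\infty+\eta}{\min(k\ell,1)}
\label{eq:robust}
\end{equation}
\end{thm}

\begin{proof}
\step{1. Upper Bounds.}
Since $|a|\le\log\kappa$, estimate \eqref{eq:robust} is trivial for $\eta>\sigma_0$. So let $\eta\le\sigma_0$, take $c_0\le\sigma_0/2$, and set $\nu=\min(n,\lfloor\sigma_0/h\rfloor)\ge2$. Every pixel belongs to a probe of side
\begin{equation}
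s=\sigma=\nu h,\qquad \min(\ell,\sigma_0/2)\le s\le\min(\ell,\sigma_0)
\label{eq:s}
\end{equation}
Reflect the grid repeatedly across the faces of $\Omega$. Extend $a,\psi,r$ oddly and $m,\omega,\log(u\tu)$ evenly, and keep $b=\nabla\log(u\tu)$. Then $b\cdot\nabla\psi$ is odd, so \eqref{eq:system}--\eqref{eq:coefficients} hold on $\IR^d$, and $\nabla\psi$ is bounded. Letting $R_0\to\infty$ in \eqref{eq:prop}, for each $x_0$, proves \eqref{eq:robust}.

For $\ell<2C_0$, the upper bound in \eqref{eq:main} follows from \eqref{eq:robust} with $\eta=0$. For $\ell\ge2C_0$, apply Theorem~\ref{thm:dictionary} to the ball inscribed in a cell on which $|\mu-\tmu|$ is maximal.

\step{2. Lower Bound for $\ell\le c_0$.}
Take $\mu\equiv1$ and apply Lemma~\ref{lem:unstable} with the cells in the role of pixels. Writing $M_\ell$ for the weighted cell average, we obtain $a\ge1$ with $a+M_\ell\psi=1$ and $\|a\|_\infty\gtrsim e^{D/2}$. Estimate \eqref{eq:apriori2} for the same partition gives $\|\nabla\psi\|_\infty\lesssim\|a\|_\infty$. The function $\psi$ does not depend on the partition, so for the actual pixels
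\[
\|Aa\|_\infty=\|1+(M-M_\ell)\psi\|_\infty\le1+\sqrt d\,\ell\|\nabla\psi\|_\infty\lesssim(e^{-D/2}+\ell)\|a\|_\infty
\]
We conclude by \eqref{eq:Klinear}.

\step{3. Lower Bound for $\ell>c_0$.}
Let $\mu\equiv1$. Let $\tmu=1/\kappa$ on one cell $T$ that touches $\partial\Omega$, and $\tmu=1$ elsewhere. Lemma~\ref{lem:fluence} gives $|\psi|\lesssim\ell$ on $T$. Since $L\psi=0$ outside $T$, the maximum principle extends this bound to $\Omega$. Hence $\|r\|_\infty\le\log\kappa+C\ell\lesssim\ell$, while $\|a\|_\infty=\log\kappa$.
\end{proof}

Most of the additional pixels can be dispensed with.

\begin{cor}[A Vanishing Fraction of Additional Data]
\label{cor:sparse}
Let $k\ell\le c_0$. One can split $O(D^d)$ cells into $2^d$ pixels each, and keep every other cell as a single pixel, so that $K\lesssim1/(k\ell)$. The number of measurements is then $N_m=(1+O((k\ell)^d))N_t$.
\end{cor}

\begin{proof}
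Choose $O(D^d)$ points such that every point of $\Omega$ is within distance $\sigma_0$ of one of them, and split a cell containing each. Repeat the reflection argument above, using Proposition~\ref{prop:interior} with $s=\ell$ and $\sigma=\sigma_0$. The count follows from $N_t=(2D/\ell)^d$.
\end{proof}

\begin{rem}[Reconstruction with a Surrogate]
Let $n\ge2$ and $kh\le c_0$, and let the logarithm of the true potential $\mu^\dagger\in\mcA$ oscillate by at most $\eta$ on each cell. Let $q^{\mathrm{obs}}$ be positive data, and let $q^{\mathrm{sur}}$ be a positive surrogate for $q$, such as the one constructed in \cite{BLLV26} when it is positive. For any $\widehat\mu\in\mcA_\ell$, estimate \eqref{eq:robust} gives
\[
\Bigl\|\log\frac{\widehat\mu}{\mu^\dagger}\Bigr\|_\infty
\lesssim\frac1{\min(k\ell,1)}\biggl(\eta
+\Bigl\|\log\frac{q^{\mathrm{obs}}}{q(\mu^\dagger)}\Bigr\|_\infty
+\Bigl\|\log\frac{q^{\mathrm{sur}}(\widehat\mu)}{q^{\mathrm{obs}}}\Bigr\|_\infty
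+\Bigl\|\log\frac{q(\widehat\mu)}{q^{\mathrm{sur}}(\widehat\mu)}\Bigr\|_\infty\biggr)
\]
The four terms are the model error, the noise, the residual and the surrogate error. The candidate $\widehat\mu$ need not be a minimizer, nor be known to lie near $\mu^\dagger$. For a fixed smooth potential, $\eta/(k\ell)$ does not tend to zero with $\ell$, which is consistent with \eqref{eq:example}.
\end{rem}

\begin{rem}[Additive Noise]
Depth independence concerns relative errors only. In the notation of Theorem~\ref{thm:unique}, the energy estimate gives $\|F\|_2\le(1+\kappa)\|f\|_2$. If $\mu\equiv\mu_{\max}$ is changed on a central cell with $k\ell\le1$, then $f$ carries the factor $u\lesssim e^{-D}$. An additive noise floor therefore limits the depth for every $n$.
\end{rem}

\subsection{Partial Coverage and Unknown Illumination}

Proposition~\ref{prop:interior} uses no boundary condition. It thus shows that the influence of the unobserved region decays exponentially in the number of cells, when the cells are optically thin.

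\begin{thm}[Local Stability]
\label{thm:local}
Let $n\ge2$, $kh\le c_0$ and $\ell_*=\min(\ell,1/k)$. Let $\mu,\tmu\in\mcA$ have logarithms that oscillate by at most $\eta$ on each cell. Let $u,\tu$ be \emph{any} positive weak solutions of $\Delta u=\mu u$ and $\Delta\tu=\tmu\tu$ in a ball $B_{R_0}(x_0)\subset\Omega$ with $kR_0\ge4$. If
\[
\bigl|\log Q[\mu u]-\log Q[\tmu\tu]\bigr|\le\varepsilon
\]
on the pixels contained in this ball, then
\begin{equation}
\|\log\mu-\log\tmu\|_{L^\infty(B_{1/(2k)}(x_0))}\lesssim\frac{\varepsilon+\eta}{k\ell_*}+e^{-cR_0/\ell_*}
\end{equation}
\end{thm}

\begin{proof}
As before, we may assume $\eta\le\sigma_0$. The pixels that meet $B_{R_0/2}(x_0)$ lie in $B_{R_0-1}(x_0)$, where $|\nabla\log u|+|\nabla\log\tu|\lesssim1$ by the last part of Lemma~\ref{lem:fluence}. The proof of Lemma~\ref{lem:system} therefore applies on these pixels, and $|\nabla\psi|\lesssim1$ there. Apply Proposition~\ref{prop:interior} on $B_{R_0/2}(x_0)$ with the probes in \eqref{eq:s}.
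\end{proof}

Since $u$ may be multiplied by a positive constant, the theorem also covers an unknown constant Gr\"uneisen or calibration factor. This is the data error that produces the instability in Lemma~\ref{lem:unstable}.

\section{Multiplicative Gaussian Noise}
\label{sec:noise}

The factor $1/(k\ell)$ in \eqref{eq:main} is attained by a special perturbation. We now show that it disappears from the mean square error under random noise. Let $\mu^\dagger\in\mcA_\ell$ take values strictly between $\mu_{\min}$ and $\mu_{\max}$. We use the noise model and the weighted loss of \cite[Section 5.2]{BLLV26}, with the exact forward map. Thus
\begin{equation}
q_P^{\mathrm{obs}}=q_P(\mu^\dagger)(1+\rho\xi_P),\qquad
\widehat\mu\in\operatorname*{arg\,min}_{\mu\in\mcA_\ell}\sum_P\frac{\bigl(q_P^{\mathrm{obs}}-q_P(\mu)\bigr)^2}{q_P(\mu^\dagger)^2}
\end{equation}
where the $\xi_P$ are independent standard normal variables and $\widehat\mu$ is any measurable choice of minimizer.

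If $u$ were known, one could average $q^{\mathrm{obs}}/Qu$ over the $n^d$ pixels of a cell, and obtain $\mu^\dagger$ on that cell with relative variance $\rho^2n^{-d}$. We measure the cost of not knowing $u$ by
\begin{equation}
\Theta=\lim_{\rho\to0}\ \frac{n^d}{\rho^2N_t}\,\mathbb E\sum_T\bigl|\log\widehat\mu_T-\log\mu^\dagger_T\bigr|^2
\end{equation}
where the sum runs over the cells.

\begin{thm}[The Cost of an Unknown Fluence]
\label{thm:noise}
Let $k\ell\le c_0$. The limit $\Theta$ exists. If $n\ge2$, then, uniformly in $D$, $n$, $g$ and $\mu^\dagger$,
\begin{equation}
|\Theta-1|\lesssim
\begin{cases}
k\ell,& d=3\\
1/|\log(k\ell)|,& d=2
\end{cases}
\end{equation}
If $n=1$, then $\Theta\gtrsim N_t^{-2}\exp\bigl(2(\kappa^{-1/2}-C\sqrt{k\ell})D\bigr)$.
\end{thm}

\begin{proof}
Let $A$ be the derivative at $\mu=\mu^\dagger$, regarded as a map from $V_\ell\subset L^2(\Omega)$ to $L^2(\Omega)$. Denote its singular values by $\alpha_1\le\dots\le\alpha_{N_t}$.

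\step{1. Reduction to Singular Values.}
In Euclidean coordinates, let $\Phi(a)=(q_P(\mu e^a)/q_P(\mu)-1)_P$. This map is smooth, and $\Phi(0)=0$. Theorem~\ref{thm:unique} gives $|a|\le C'|\Phi(a)|$ on the admissible set, where $C'$ may depend on the grid and on $D$, but not on $\rho$. In particular, $\Phi'(0)$ is injective.

The minimizer $\widehat a$ satisfies $|\Phi(\widehat a)-\rho\xi|\le\rho|\xi|$, so $|\widehat a|\le2C'\rho|\xi|$. For fixed $\xi$ and small $\rho$ it is an interior point, and $\Phi'(\widehat a)^\top(\Phi(\widehat a)-\rho\xi)=0$. Hence
\[
\widehat a/\rho\to\bigl(\Phi'(0)^\top\Phi'(0)\bigr)^{-1}\Phi'(0)^\top\xi
\]
The Euclidean singular values of $\Phi'(0)$ are $n^{d/2}\alpha_j$. Dominated convergence gives
\begin{equation}
\Theta=\frac1{N_t}\sum_{j=1}^{N_t}\alpha_j^{-2}
\end{equation}
For $n=1$, the function $a$ in Lemma~\ref{lem:unstable} yields $\alpha_1^{-2}\ge\|a\|_2^2/|\Omega|\ge\|a\|_\infty^2/N_t$, which proves the last assertion. From now on $n\ge2$.

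\step{2. The Smallest Singular Value.}
For $a\in V_\ell$, put $r=Aa$ and $f=a+\psi$. The operator $M$ is bounded on $L^2(\Omega)$, and $f-r=(I-M)(\psi-Q\psi)$. Poincar\'e's inequality on the pixels gives
\begin{equation}
\|f\|_2\le\|r\|_2+Ch\|\nabla\psi\|_2
\label{eq:f}
\end{equation}
Testing $L\psi=\mu(f-\psi)$ with $\psi$ gives
\[
\int_\Omega\mu\psi^2-\int_\Omega|\nabla\psi|^2=\int_\Omega(\mu f-b\cdot\nabla\psi)\psi
\]
and hence, by Young's inequality, the two bounds
\begin{equation}
\|\psi\|_2\lesssim\|\nabla\psi\|_2+\|f\|_2,\qquad \|\nabla\psi\|_2\lesssim\|\psi\|_2+\|f\|_2
\label{eq:energy}
\end{equation}
From $a=f-\psi$, \eqref{eq:f}, \eqref{eq:energy} and \eqref{eq:system} we obtain
\begin{equation}
\|a\|_2+\|\Delta\psi\|_2\lesssim\|r\|_2+\|\nabla\psi\|_2
\label{eq:aL2}
\end{equation}
Each cell $T$ is a probe, and there is an affine $p$ with
\[
\|\psi-p\|_{L^2(T)}+\ell\|\nabla(\psi-p)\|_{L^2(T)}\lesssim\ell^2\|\nabla^2\psi\|_{L^2(T)}
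\]
Lemma~\ref{lem:probe}, summed in square over the cells, and \eqref{eq:global} give
\[
\|\nabla\psi\|_2\lesssim\ell^{-1}\|r\|_2+\ell\|\Delta\psi\|_2
\]
Inserting this in \eqref{eq:aL2} and using $\ell\le c_0$, we find $\|a\|_2\lesssim\ell^{-1}\|r\|_2$. Thus
\begin{equation}
\alpha_1\gtrsim\ell
\label{eq:alpha1}
\end{equation}

\step{3. Most Singular Values Are Close to One.}
For $1\le j\le N_t$ put $\lambda_j=(j/|\Omega|)^{1/d}$. The Dirichlet Laplacian on $\Omega$ has at most $(2D\lambda_j/\pi)^d<j$ eigenvalues not exceeding $\lambda_j^2$. Hence the functions $a$ for which $\psi$ is orthogonal to the corresponding eigenfunctions form a subspace of codimension less than $j$. On this subspace,
\[
\|\psi\|_2\le\lambda_j^{-2}\|\Delta\psi\|_2,\qquad
\|\Delta\psi\|_2\le\|a\|_2+C\|\nabla\psi\|_2\le\|a\|_2+C\lambda_j^{-1}\|\Delta\psi\|_2
\]
There is therefore a constant $C_1\ge1$ such that, for $j\ge j_0:=C_1|\Omega|=C_1\ell^dN_t$,
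\[
\|Aa-a\|_2=\|M\psi\|_2\le C\lambda_j^{-2}\|a\|_2\le\tfrac12\|a\|_2
\]
on this subspace. The min--max principle gives $\alpha_j^{-2}\le1+C\lambda_j^{-1}$ and $\alpha_{N_t+1-j}^{-2}\ge1-C\lambda_j^{-1}$ for these $j$. Since $\sum_{j\le N_t}\lambda_j^{-1}\le2\ell N_t$, we obtain
\begin{equation}
1-C\ell\le\Theta\le1+C\ell+\frac1{N_t}\sum_{j<j_0}\alpha_j^{-2}
\label{eq:Theta}
\end{equation}
By \eqref{eq:alpha1}, the last term is $O(\ell^{d-2})$. This completes the proof for $d=3$.

\step{4. A Counting Estimate for $d=2$.}
We claim that for every $\Lambda\ge1$ there is a subspace of $V_\ell$, of codimension at most $C|\Omega|/\Lambda$, on which
\begin{equation}
\|\psi\|_2\le e^{C_2\Lambda}\|f\|_2
\label{eq:count}
\end{equation}
By \eqref{eq:conjugation}, the function $w=u\psi\in H_0^1(\Omega)$ satisfies $\Delta w=\mu uf$. If $D\le\Lambda$, then \eqref{eq:count} holds on all of $V_\ell$, because $\|w\|_2\lesssim D^2\|\Delta w\|_2$ and $e^{-D}\le u\le2$.

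If $D>\Lambda$, divide $\Omega$ into equal squares with side between $\Lambda/2$ and $\Lambda$. Extend $w,\psi,f$ oddly and $u,\mu$ evenly. For each square, let $B\subset B'$ be the concentric discs of radii $\Lambda$ and $2\Lambda$. On $B'$ write $w=w_0+w_1$, with $w_0\in H_0^1(B')$ and $w_1$ harmonic. Then $\|w_0\|_{L^2(B')}\lesssim\Lambda^2\|uf\|_{L^2(B')}$.

Require that the Taylor terms of $w_1$ of degree less than $J$ vanish at the center. This imposes $2J-1$ linear conditions on $a$. Homogeneous harmonic polynomials of different degrees are orthogonal on discs, so $\|w_1\|_{L^2(B)}\le2^{-J}\|w_1\|_{L^2(B')}$, and hence
\[
\|w\|_{L^2(B)}\le2\|w_0\|_{L^2(B')}+2^{-J}\|w\|_{L^2(B')}
\]
Lemma~\ref{lem:fluence} gives $\sup_{B'}u\le e^{C\Lambda}\inf_{B'}u$, so
\[
\|\psi\|_{L^2(B)}\le e^{C\Lambda}\bigl(\|f\|_{L^2(B')}+2^{-J}\|\psi\|_{L^2(B')}\bigr)
\]
The discs $B$ cover $\Omega$. The discs $B'$ have bounded overlap and lie in $(-3D,3D)^2$, which consists of nine copies of $\Omega$. Summing in square, we get
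\[
\|\psi\|_2\le Ce^{C\Lambda}\bigl(\|f\|_2+2^{-J}\|\psi\|_2\bigr)
\]
With $J=\lceil C_3\Lambda\rceil$ and $C_3$ large, the last term is absorbed and \eqref{eq:count} follows. The total number of conditions is $O(J|\Omega|/\Lambda^2)=O(|\Omega|/\Lambda)$.

\step{5. Conclusion for $d=2$.}
Choose $\Lambda$ by $e^{C_2\Lambda}=\ell^{-1/2}$, so that $\Lambda\ge1$ if $c_0$ is small. On the subspace from Step~4, \eqref{eq:f} and \eqref{eq:energy} give $\|f\|_2\le\|r\|_2+C\ell^{1/2}\|f\|_2$. Consequently
\[
\|a\|_2\le\|f\|_2+\|\psi\|_2\lesssim\ell^{-1/2}\|r\|_2
\]
Thus all but $C|\Omega|/\Lambda$ singular values are at least $c\ell^{1/2}$. Using \eqref{eq:alpha1} for the others,
\[
\frac1{N_t}\sum_{j<j_0}\alpha_j^{-2}\lesssim\frac{\ell^2}{|\Omega|}\Bigl(\frac{|\Omega|}{\Lambda\ell^2}+\frac{|\Omega|}{\ell}\Bigr)\lesssim\frac1{|\log\ell|}
\]
and \eqref{eq:Theta} completes the proof.
\end{proof}

\section{Conclusions}
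\label{sec:conclusions}

We have determined how the relative stability of pixel-based QPAT depends on the optical depth, for cellwise constant potentials of bounded contrast and optically thin pixels. The answer changes between one and two pixels per cell side.

\paragraph{Main takeaways:}
\begin{itemize}
\item As many pixels as unknowns give global uniqueness, but relative errors can be amplified by a factor close to $e^D$.
\item Two pixels per cell side reduce the amplification to the sharp order $1/(k\ell)$. On fine grids, a vanishing fraction of additional pixels has the same effect.
\item With oversampled cells, stability is local, so the illumination and the unobserved region have exponentially small influence.
\item In the small-noise limit, the unknown fluence has asymptotically no cost in mean square error as the oversampled grid is refined.
\end{itemize}

We have not determined the size of $K$ for optically thick pixels, for which only the upper bound of Theorem~\ref{thm:square} is available, nor for fine finite element spaces of higher degree. The dependence of the constants on the contrast has not been optimized.

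\end{document}
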